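\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\def\RR{{\mathbb R}}
\def\EE{{\mathbb E}}
\def\PP{{\mathbb P}}
\def\X{{\mathcal X}}

\begin{document}

\title{Additive consistency of rank-dependent utilities:\\
a short proof without derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the certainty equivalent defined on bounded random variables by a
continuous strictly increasing utility and a continuous distortion. Cominetti
and Torrico proved that it is translation invariant exactly when the utility
is affine or exponential, and additive consistent exactly when the distortion
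is moreover the identity. We give a short proof of this theorem under the same
hypotheses. It uses only the intermediate and extreme value theorems and the
linearity of continuous additive functions.
\end{abstract}

\section{Introduction}

Suppose that two routes end with the same stretch of road, whose travel time
is independent of everything that comes before it. One would like to rank the
routes by looking only at the parts where they differ. Cominetti and Torrico
\cite{CT} call this property of a preference {\em additive consistency}, and
they use it to turn risk-averse routing into a shortest path problem. Their
main result \cite[Theorem 3.3]{CT} concerns rank-dependent utilities, which are
built from a continuous strictly increasing utility $c$ and a continuous
distortion $h$ of the probabilities. It says that translation invariance forces
$c$ to be affine or exponential, and that additive consistency also forces
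$h$ to be the identity. This leaves only the entropic risk measures.

For smooth $c$ and $h$, results of this kind were known from the theory of
insurance premiums (see \cite[Gerber]{gerber}, \cite[Luan]{luan},
\cite[Heilpern]{heilpern}, \cite[Goovaerts {\em et al.}]{GKL}). Smoothness is
not assumed in \cite{CT}, and much of the proof is spent on recovering it.
Lebesgue's differentiation theorem supplies one point of differentiability for
$c$ and one for $h$. Differentiability is then propagated to the other points,
with the help of a telescoping series in the case of $h$. Finally $c$ is found
from a differential equation, and $h$ from an absolute continuity argument.

{\sc Our contribution:} We prove the full theorem with none of these steps.
Since $h$ takes every value in $[0,1]$, translation invariance says directly
that each translate of $c$ is an affine function of $c$, and a classical
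symmetry argument identifies $c$. Adding two independent copies of a small
two-valued risk then gives, for all the remaining utilities at once,
$$2h(p)=h(p^2)+h(2p-p^2).$$
This equation is solved by looking at the first point where $|h(p)-p|$ is
largest. The individual devices are old, and \S\ref{related} gives their
sources. What we offer is their combination into a short proof, in which the
one-variable equation above replaces the two-variable equation solved in
\cite{CT}.

{\sc Structure of the paper:} The definitions are collected in \S\ref{defs},
and the theorem is stated and proved in \S\ref{main}. In \S\ref{bounded} we
note that the proof also applies to travel times confined to a fixed interval.
Earlier arguments are compared with ours in \S\ref{related}.

\section{Rank-dependent utilities and consistency}\label{defs}

Let $\X$ be the space of bounded random variables on an atomless probability
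space. A {\em utility} is a continuous strictly increasing map $c:\RR\to\RR$.
A {\em distortion} is a continuous nondecreasing map $h:[0,1]\to[0,1]$ with
$h(0)=0$ and $h(1)=1$. The distorted expectation of $W\in\X$ is
\begin{equation}\label{choquet}
\rho^h(W)=w+\int_w^\infty h(\PP(W>t))\,dt,
\end{equation}
where $w$ is any constant with $w\le W$. The choice of $w$ is immaterial
because $h(1)=1$. The value $\rho^h(W)$ lies between the essential bounds of
$W$, it equals $\EE(W)$ when $h$ is the identity, and a change of variable gives
\begin{equation}\label{affine}
\rho^h(aW+b)=a\rho^h(W)+b\qquad(a>0,\ b\in\RR).
\end{equation}
The {\em rank-dependent certainty equivalent} is
$$\rho_c^h(X)=c^{-1}\big(\rho^h(c(X))\big).$$
It lies between the essential bounds of $X$, so that $\rho_c^h(m)=m$ for
constants. By (\ref{affine}) it is unaffected by positive affine
transformations of $c$. If $X$ equals $y$ with probability $p$ and $x<y$
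otherwise, then (\ref{choquet}) gives
\begin{equation}\label{two}
c(\rho_c^h(X))=(1-h(p))\,c(x)+h(p)\,c(y).
\end{equation}

We write $c_\beta(x)=(e^{\beta x}-1)/\beta$ for $\beta\neq0$, and $c_0(x)=x$.
Taking $c=c_\beta$ and $h$ the identity produces the {\em entropic risk
measures} $\rho^{ent}_\beta(X)=\frac1\beta\ln\EE(e^{\beta X})$ and
$\rho^{ent}_0(X)=\EE(X)$.

\begin{definition}
A map $\rho:\X\to\RR$ is {\em translation invariant} if
$\rho(X+m)=\rho(X)+m$ for all $X\in\X$ and $m\in\RR$. It is {\em additive
consistent} if, whenever $Z$ is independent of the pair $(X,Y)$,
\begin{equation}\label{ac}
\rho(X)\le\rho(Y)\ \Rightarrow\ \rho(X+Z)\le\rho(Y+Z).
\end{equation}
\end{definition}

The next observation is a variant of \cite[Lemma 2.1]{CT} in which translation
invariance is not presupposed.

\begin{lemma}\label{additive}
Let $\rho$ be additive consistent, with $\rho(m)=m$ for all constants. Then
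$\rho(X+Y)=\rho(X)+\rho(Y)$ for independent $X,Y\in\X$. In particular $\rho$ is
translation invariant.
\end{lemma}
\begin{proof}
The variable $X$ and the constant $\rho(X)$ have the same value under $\rho$.
By (\ref{ac}), used in both directions, one may replace the other in an
independent sum. Doing this for $X$ and then for $Y$ we get
$$\rho(X+Y)=\rho\big(\rho(X)+Y\big)=\rho\big(\rho(X)+\rho(Y)\big)
=\rho(X)+\rho(Y).$$
The last claim is the case of a constant $Y$.
\end{proof}

\section{Characterization of the entropic risk measures}\label{main}

The distortion will be identified by the following lemma. Its statement also
follows from the convergence of the erasure process in polar coding
\cite{arikan,HAU}, but the usual argument for a maximum principle proves it
directly.

\begin{lemma}\label{maximum}
If a distortion $h$ satisfies
\begin{equation}\label{mean}
2h(p)=h(p^2)+h(2p-p^2)\qquad\mbox{for all }p\in[0,1],
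\end{equation}
then $h$ is the identity.
\end{lemma}
\begin{proof}
The continuous function $d(p)=h(p)-p$ also satisfies (\ref{mean}), and it
vanishes at $0$ and $1$. Suppose that $D=\max|d|>0$, and let $p$ be the
smallest point with $|d(p)|=D$. Then $0<p<1$, so $p^2<p$ and $|d(p^2)|<D$.
This gives the contradiction $2D\le|d(p^2)|+|d(2p-p^2)|<2D$.
\end{proof}

We can now prove \cite[Theorem 3.3]{CT}. The passage from (\ref{line}) to the
exponential form of $c$ is the one familiar from the theory of quasi-arithmetic
means \cite[Hardy {\em et al.}]{HLP}.

\begin{theorem}[Cominetti and Torrico]\label{thm}
Let $c$ be a utility and $h$ a distortion.
\begin{itemize}
\item[(a)] $\rho_c^h$ is translation invariant iff $c$ is a positive affine
transformation of $c_\beta$ for some $\beta\in\RR$.
\item[(b)] $\rho_c^h$ is additive consistent iff $c$ is of this form and $h$ is
the identity. In that case $\rho_c^h=\rho_\beta^{ent}$.
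\end{itemize}
\end{theorem}

\begin{proof}
Write $\rho=\rho_c^h$ and normalize $c(0)=0$.

\medskip\noindent(a) Let $\rho$ be translation invariant and fix $m\in\RR$.
Given $x<t<y$, the intermediate value theorem provides $p\in[0,1]$ such that
$$c(t)=(1-h(p))\,c(x)+h(p)\,c(y).$$
The variable $X$ in (\ref{two}) then has $\rho(X)=t$. Hence $\rho(X+m)=t+m$,
which by (\ref{two}) means
$$c(t+m)=(1-h(p))\,c(x+m)+h(p)\,c(y+m).$$
Thus any three points of the curve $s\mapsto(c(s),c(s+m))$ are collinear. Both
coordinates are strictly increasing, so the curve lies on a line of slope
$a(m)>0$. This line passes through $(0,c(m))$, and therefore
\begin{equation}\label{line}
c(x+m)=a(m)\,c(x)+c(m)\qquad\mbox{for all }x,m\in\RR.
\end{equation}
The left side is symmetric in $x$ and $m$, so
\begin{equation}\label{symmetry}
(a(m)-1)\,c(x)=(a(x)-1)\,c(m).
\end{equation}
Taking $x=1$ shows that $a=1+kc$ for a constant $k$, and (\ref{line}) becomes
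\begin{equation}\label{product}
c(x+m)=c(x)+c(m)+k\,c(x)\,c(m).
\end{equation}
If $k=0$ then $c$ is continuous and additive, hence linear. If $k\ne0$ then
(\ref{product}) reads $a(x+m)=a(x)a(m)$, so $\ln a$ is continuous and additive,
and $c(x)=(e^{\beta x}-1)/k$ for some $\beta$. Being strictly increasing, $c$
is in both cases a positive multiple of some $c_\beta$.

Conversely, $c=c_\beta$ satisfies (\ref{line}) with $a(m)=e^{\beta m}$, and
then (\ref{affine}) yields
$$c(\rho(X+m))=a(m)\,c(\rho(X))+c(m)=c(\rho(X)+m).$$

\medskip\noindent(b) Let $\rho$ be additive consistent. By Lemma
\ref{additive} and part (a), $c$ has the stated form and satisfies
(\ref{product}). Let $X$ and $Y$ be independent, each equal to $z>0$ with
probability $p$ and to $0$ otherwise, and put $u=c(z)>0$. The variable $c(X+Y)$
takes the values $0<u<c(2z)=2u+ku^2$. It exceeds $0$ with probability $2p-p^2$
and exceeds $u$ with probability $p^2$, so (\ref{choquet}) gives
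$$c(\rho(X+Y))=h(2p-p^2)\,u+h(p^2)\,(u+ku^2).$$
On the other hand $c(\rho(X))=h(p)u$, so (\ref{product}) gives
$$c(2\rho(X))=2h(p)\,u+k\,h(p)^2u^2.$$
These two quantities are equal by Lemma \ref{additive}. Dividing by $u$ and
letting $z\to0^+$, so that $u\to0^+$, we obtain (\ref{mean}). By Lemma
\ref{maximum}, $h$ is the identity and $\rho=\rho_\beta^{ent}$.

Conversely, for independent $X$ and $Z$ we have
$\EE(e^{\beta(X+Z)})=\EE(e^{\beta X})\EE(e^{\beta Z})$ and
$\EE(X+Z)=\EE(X)+\EE(Z)$. Hence every $\rho_\beta^{ent}$ is additive over
independent sums, which implies (\ref{ac}).
\end{proof}

The results on expected utility and on the dual theory of choice,
\cite[Theorems 3.1 and 3.2]{CT}, are the special cases $h(p)=p$ of (a) and
$c(x)=x$ of (b).

\medskip\noindent{\sc Remark.} The continuity of $h$ cannot simply be dropped.
If $h(p)=1$ for all $p>0$, then $\rho_c^h$ is the essential supremum, which is
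translation invariant and additive consistent for every utility $c$.

\section{A remark on bounded travel times}\label{bounded}

The closing discussion of \cite{CT} points out that consistency on all of $\X$
may be too much to ask of a driver who only meets nonnegative and uniformly
bounded travel times. The proof above adapts to that setting.

\begin{proposition}
Let $c$ be a utility, $h$ a distortion and $M>0$. Suppose that $\rho=\rho_c^h$
satisfies (\ref{ac}) for all $X,Y,Z\ge0$ such that $Z$ is independent of
$(X,Y)$, $X+Z\le M$ and $Y+Z\le M$. Then $h$ is the identity, and there is
$\beta\in\RR$ such that $\rho(X)=\rho_\beta^{ent}(X)$ whenever $0\le X\le M$.
\end{proposition}
\begin{proof}
Normalize $c(0)=0$. Since $\rho(X)$ lies between the essential bounds of $X$,
the proof of Lemma \ref{additive} applies to independent nonnegative variables
whose upper bounds add up to at most $M$. The collinearity argument then gives
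(\ref{line}) for $0\le m<M$ and $0\le x\le M-m$, with $a(m)>0$ and $a(0)=1$.
Hence (\ref{symmetry}) holds for $x,m>0$ with $x+m\le M$. Any two values of $m$
in $(0,M)$ can be paired with the same small $x$, so $(a-1)/c$ is a constant
$k$ on $(0,M)$. Thus (\ref{product}) holds for $x,m\ge0$ with $x+m<M$.

A continuous function $f$ on $[0,M)$ which is additive in this range satisfies
$f(rx)=rf(x)$ for rational $r\in[0,1]$, hence for all $r\in[0,1]$, and so it is
linear. Applying this to $c$ or to $\ln a$ shows that $c$ is a positive
multiple of some $c_\beta$ on $[0,M)$, and by continuity on $[0,M]$. Finally,
the derivation of (\ref{mean}) only needs $0<z<M/2$, so $h$ is the identity.
\end{proof}

\section{Related work}\label{related}

The ideas behind part (a) are classical. The translation invariant
quasi-arithmetic means were determined by Nagumo \cite{nagumo} and de Finetti
\cite{definetti}. Deriving an affine relation such as (\ref{line}) and then
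exchanging the variables is the textbook method, see
\cite[Chapter III]{HLP} and \cite[Acz\'el]{aczel}. Miyamoto and Wakker
\cite{MW} observed that such characterizations of utility carry over to
rank-dependent models. Two-valued test variables are also the starting point in
\cite{CT}, where their probability is sent to zero to produce a derivative.
Keeping the whole range of probabilities makes that derivative unnecessary.

The main simplification is in part (b). The proofs of Luan \cite{luan} and
Goovaerts {\em et al.} \cite{GKL} assume smoothness and convexity or concavity
conditions, as reported in \cite{CT}. The proof in \cite{CT} adds Bernoulli
variables with two different parameters, treats linear and exponential
utilities separately, and in each case reaches Hossz\'u's equation
$$h(p+q-pq)+h(pq)=h(p)+h(q),$$
which has a literature of its own (see \cite[Dar\'oczy]{daroczy}). Kaluszka and
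Krzeszowiec \cite{KK1,KK2} study translation invariance and additivity of
premiums under cumulative prospect theory. As we recall their argument, it
avoids derivatives and reduces the same two-variable equation to Cauchy's by an
iteration; we have not been able to check this against their text. Our equation
(\ref{mean}) is the diagonal $q=p$, and Lemma \ref{maximum} shows that the
diagonal suffices, with no iteration and no reduction to another equation.

The pair $p^2$, $2p-p^2$ has appeared in other problems. It drives the erasure
process of Ar{\i}kan \cite{arikan}. Hassani {\em et al.} \cite[\S III]{HAU}
deduce from martingale convergence that the iterates of the associated
averaging operator tend to an affine function, which implies Lemma
\ref{maximum}. The recent preprint \cite{iid} uses identically distributed
Bernoulli variables, and the same pair, to derive the concavity of a continuous
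distortion from a diversification property.

Finally, Mu {\em et al.} \cite{MPST} prove that every law invariant monotone
functional on $\X$ which fixes constants and is additive over independent sums
is a mixture of the measures $\rho_\beta^{ent}$, with $\beta=\pm\infty$
allowed. That theorem reaches well beyond rank-dependent utilities and is
considerably harder to prove. None of the results cited in this section is
needed for the proof of Theorem \ref{thm}.

\begin{thebibliography}{99}

\bibitem{aczel} {\sc Acz\'el, J.}
{\em Lectures on Functional Equations and Their Applications}.
Academic Press, 1966.

\bibitem{arikan} {\sc Ar{\i}kan, E.}
Channel polarization: a method for constructing capacity-achieving codes for
symmetric binary-input memoryless channels.
{\em IEEE Trans. Inform. Theory 55} (2009), 3051--3073.

\bibitem{CT} {\sc Cominetti, R., and Torrico, A.}
Additive consistency of risk measures and its application to risk-averse
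routing in networks. arXiv:1312.4193 (2013).

\bibitem{daroczy} {\sc Dar\'oczy, Z.}
On the general solution of the functional equation
$f(x+y-xy)+f(xy)=f(x)+f(y)$. {\em Aequationes Math. 6} (1971), 130--132.

\bibitem{definetti} {\sc de Finetti, B.}
Sul concetto di media. {\em Giorn. Ist. Ital. Attuari 2} (1931), 369--396.

\bibitem{gerber} {\sc Gerber, H.~U.}
On additive premium calculation principles.
{\em ASTIN Bull. 7} (1974), 215--222.

\bibitem{GKL} {\sc Goovaerts, M.~J., Kaas, R., and Laeven, R.~J.~A.}
A note on additive risk measures in rank-dependent utility.
{\em Insurance Math. Econom. 47} (2010), 187--189.

\bibitem{HLP} {\sc Hardy, G.~H., Littlewood, J.~E., and P\'olya, G.}
{\em Inequalities}. Cambridge University Press, 1934.

\bibitem{HAU} {\sc Hassani, S.~H., Alishahi, K., and Urbanke, R.}
Finite-length scaling for polar codes. arXiv:1304.4778.

\bibitem{heilpern} {\sc Heilpern, S.}
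A rank-dependent generalization of zero utility principle.
{\em Insurance Math. Econom. 33} (2003), 67--73.

\bibitem{iid}
IID diversification and convexity of risk measures.
Preprint, arXiv:2612.50212.

\bibitem{KK1} {\sc Kaluszka, M., and Krzeszowiec, M.}
Mean-value principle under cumulative prospect theory.
{\em ASTIN Bull. 42}, no.~1 (2012).

\bibitem{KK2} {\sc Kaluszka, M., and Krzeszowiec, M.}
Pricing insurance contracts under cumulative prospect theory.
{\em Insurance Math. Econom. 50} (2012), 159--166.

\bibitem{luan} {\sc Luan, C.}
Insurance premium calculations with anticipated utility theory.
{\em ASTIN Bull. 31} (2001), 23--35.

\bibitem{MW} {\sc Miyamoto, J.~M., and Wakker, P.~P.}
Multiattribute utility theory without expected utility foundations.
{\em Oper. Res. 44} (1996), 313--326.

\bibitem{MPST} {\sc Mu, X., Pomatto, L., Strack, P., and Tamuz, O.}
Monotone additive statistics. arXiv:2102.00618.

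\bibitem{nagumo} {\sc Nagumo, M.}
\"Uber eine Klasse der Mittelwerte. {\em Japan. J. Math. 7} (1930), 71--79.

\end{thebibliography}
\end{document}
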